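# Randomized Stochastic Optimization on a Quantum Computer: Accuracy with Two and Three Perturbation Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mean-risk functional of $q$ variables is minimized with $n$ quantum calls of a smooth loss function. Each call acts on a superposition of simultaneous test perturbations, with a new random parameter and an arbitrary additive noise, both common to all perturbed points. We assume a Lyapunov condition and a gradient moment condition in $l_\rho$, $1<\rho\le2$. If the computer is read out after every call and $n\ge\log_2 2q$, the minimax $\rho$th-power error for the perturbation $\pm1$ has exact order $(n^{-1}\log 2q)^{(\rho-1)/2}$. For $\rho<2$, a third perturbation level squares this error, and no fixed number of further levels improves its order. For $\rho=2$, the same holds up to logarithmic factors.

## 1. INTRODUCTION

In real-time optimization, one often has to solve the problem $\mathrm E_w\{F(x,w)\}\to\min_x$ when each realization of $w$ permits only one measurement of the loss. The finite differences of the Kiefer–Wolfowitz procedure [1] cannot then be formed with a common $w$. Randomized algorithms [2–4] use one measurement at a randomly perturbed point instead. Their accuracy deteriorates with the dimension. For strongly convex functions with Lipschitz gradient and additive noises with bounded second moment, the best possible optimization error has order $q/\sqrt n$ [5, 6].

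Vakhitov, Granichin, and Sysoev [7] analyzed such an algorithm with an $l_\rho$ Lyapunov function and proposed a quantum realization. The loss is evaluated once on the superposition of all $2^q$ points $\theta+\beta\Delta$, $\Delta\in\{-1,1\}^q$, and the result is read in the computational basis. This gives one random point and the loss there, which coin tossing also provides. We ask what accuracy the *best* readout of this superposition gives. It is remarked in [7] that the values $\pm1$ are inessential for the classical algorithm, and we also ask whether this remains true for the quantum one.

The closest earlier method is Jordan's algorithm [8], developed in [9, 10]. It obtains a whole gradient from one call, and leads to optimization with almost no dependence on the dimension. However, it needs a number of perturbation levels per coordinate that grows with the required precision. The stochastic methods of [11–14] have access to the source of randomness, which is excluded when $w$ is uncontrollable. Oracles whose randomness is renewed at every call were studied in [15], where they were shown to give no speedup for multi-armed bandits. None of these results determines the accuracy attainable with a bounded number of levels.

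Here we find this accuracy under the assumptions of Section 2. With the perturbation $\pm1$, a suitable readout makes the dependence on $q$ logarithmic. Yet in the worst case, $n$ calls, each followed by a readout, are worth only about $\sqrt n$ sample gradients, whatever states and measurements are used. With the perturbation $\{-1,0,1\}$, they are worth $n$ sample gradients up to logarithmic factors. We also determine how the loss of accuracy for two levels diminishes when several calls are allowed between readouts.

## 2. FORMULATION OF THE PROBLEM AND ASSUMPTIONS

Let $F(x,w)$ be differentiable in $x\in\mathbb R^q$ and integrable in $w$, and let $f(x)=\mathrm E\{F(x,w)\}$. The function available at the $k$th call is

$$y_k(x)=F(x,w_k)+v_k .$$

Fix $\rho\in(1,2]$, $\sigma>0$, and $0<\mu\le\rho M$. Put

$$\rho'=\frac{\rho}{\rho-1},\qquad \kappa=1-\frac1\rho,\qquad L=\lceil\log_2 2q\rceil,\qquad V(x)=\|x-\theta_*\|_\rho^\rho .$$

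For a random vector $z$, write $\|z\|_{\mathrm E}=(\mathrm E\|z\|_\rho^\rho)^{1/\rho}$. The first two assumptions are those of [7]. The third replaces uniform boundedness in $w$ by a moment condition.

(A.1) The function $f$ has a unique minimum point $\theta_*$, and $\langle\nabla V(x),\nabla f(x)\rangle\ge\mu V(x)$ for all $x$.

(A.2) $\|\nabla_xF(x,w)-\nabla_xF(x',w)\|_{\rho'}\le M\|x-x'\|_{\rho'}$ for all $x,x',w$.

(A.3) $\|\theta_*\|_\rho\le1$ and $\|\nabla_xF(\theta_*,w)\|_{\mathrm E}\le\sigma$.

For a *call with $K$ levels*, the algorithm chooses a set $\Lambda\subset\mathbb R$ of at most $K$ numbers and a grid $\theta+\beta\Lambda^q\subset[-3,3]^q$. The call acts on an argument register with $q$ digits and on a value register by

$$|\Delta\rangle|\phi\rangle\mapsto|\Delta\rangle\,W\bigl(y_k(\theta+\beta\Delta)\bigr)|\phi\rangle,\qquad\Delta\in\Lambda^q. \tag{1}$$

The *encoding* $W$, also chosen by the algorithm, is any measurable map from $\mathbb R$ to the unitary operators of the value register. For an $r$-bit register with resolution $h$, put $[y]=\lfloor y/h\rfloor\bmod2^r$. The *additive* encoding adds $[y]$ modulo $2^r$, as in [8]. The *bitwise* encoding adds the bits of $[y]$ modulo 2, which is how we interpret the invertible operation $\oplus$ of [7].

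A *$(K,D)$-algorithm* consists of runs. A run prepares a state, makes at most $D$ calls with $K$ levels, and ends with a measurement. Finite-dimensional auxiliary registers, arbitrary operations between calls, and arbitrary measurements with finitely many outcomes are allowed. Only classical information passes between runs. Each run, including its grids and encodings, is chosen from the previous outcomes and random numbers. The scheme of [7] has $K=2$ and $D=1$.

The $w_k$ have a common unknown distribution, and each is independent of everything preceding its call. The noise $v_k$ may depend arbitrarily on $w_1,\dots,w_k$, on the earlier noises, and on the completed runs. Given these, it is independent of the random numbers drawn for the current run. No moments of $v_k$ are required.

**Formulation of the problem.** Find the order of

$$\mathcal R_{K,D}(n,q)=\inf\,\sup\,\mathrm E\{V(\widehat\theta)\}.$$

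The infimum is over $(K,D)$-algorithms that output $\widehat\theta$ after at most $n$ calls. The supremum is over all problems satisfying (A.1)–(A.3) and all noises just described.

Below, $c$ and $C$ denote positive constants depending only on $\rho,\mu,M,\sigma,K$, and $\asymp$ denotes equality up to such constants.

## 3. TEST PERTURBATIONS AND THE MAIN ALGORITHM

Take $\Lambda=\{-\frac12,\frac12\}$, which is the perturbation $\pm1$ with a rescaled $\beta$, or $\Lambda=\{-1,0,1\}$. Fix a point $\theta$ with $\|\theta\|_\rho\le2$, a vector $b$, a frequency $t>0$, and a number of calls $\ell\le D$. Let

$$z=\frac1\ell\sum_{k}\nabla_xF(\theta,w_k)-b,$$

where the sum is over the calls of one run. The basic case is $\ell=1$, $b=0$.

Prepare the uniform superposition on $\Lambda^q$ and the value state $2^{-r/2}\sum_ae^{-2\pi\mathrm ia/2^r}|a\rangle$. Make $\ell$ additive calls with $2\pi/(2^rh)=t/(\ell\beta)$, and multiply $|\Delta\rangle$ by $e^{-\mathrm it\langle b,\Delta\rangle}$. As in [8], the loss passes into the phase, and the common term $v_k$ cancels up to rounding. For small $\beta$ and large $r$, the $i$th digit is close to the state

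$$|\Lambda|^{-1/2}\sum_{d\in\Lambda}e^{\mathrm i\tau d}|d\rangle,\qquad\tau=tz^{(i)}. \tag{2}$$

We apply one of three readouts to all digits at once. For the state (2), direct calculation gives the following properties of the outcome $\xi$.

(R1) The basis $(|{-\frac12}\rangle\pm\mathrm i|\frac12\rangle)/\sqrt2$ gives $\xi=\pm1$ with mean $\sin\tau$.

(R2) The basis $(|{-\frac12}\rangle\pm|\frac12\rangle)/\sqrt2$ gives $\xi\in\{0,1\}$ with mean $\sin^2(\tau/2)$.

(R3) For three levels, the Fourier basis gives $\xi\in\{-1,0,1\}$ with probabilities $\frac19\bigl(1+2\cos(\tau-2\pi\xi/3)\bigr)^2$. Hence

$$\mathrm E\,\xi=\tfrac{4\sqrt3}{9}\sin\tau\,(1-\cos\tau),\qquad\mathrm P\{\xi\ne0\}\le\min\{1,\tau^2\}.$$

Suppose that $\|z\|_{\mathrm E}\le G$, and let $m\ge1$ be an integer. We estimate $\mathrm Ez$ coordinatewise, with the same runs serving all coordinates.

*Two levels.* Put $t_j=2^jm^{-1/(2\rho)}/G$ for $0\le j<L$. At each frequency, make $m$ runs with (R1) and $m$ runs with (R2). For the $i$th digit, denote the respective sample means by $t_j\widehat S_j$ and $\widehat Q_j$. Set

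$$\widehat z^{(i)}=\widehat S_{\hat\jmath},\qquad\hat\jmath=\min\bigl(\{j:\widehat Q_j>2/\sqrt m\}\cup\{L-1\}\bigr). \tag{3}$$

*Three levels.* Put $k_0=\lceil\log_22m\rceil$ and $t_j=2^jm^{-1/\rho}/G$ for $0\le j<L+k_0$. Make $m_j$ runs with (R3) at frequency $t_j$. Here $m_j=m$, except that $m_{L-1+k}=\lceil m/k^2\rceil$ for $k\ge1$ if $\rho<2$. With $\bar\xi_j$ the sample mean for the $i$th digit, set

$$\widehat z^{(i)}=\frac9{4\sqrt3}\sum_j\frac{\bar\xi_j}{t_j}. \tag{4}$$

Both estimates are finally truncated to $[-G,G]$. Their statistical ingredients are known: estimation of a mean through the characteristic function [16], adaptive choice of scale [17], and multilevel telescoping [18].

The optimization algorithm is

$$\widehat\theta_0=0,\qquad\widehat\theta_k=\mathcal P(\widehat\theta_{k-1}-\alpha\widehat g_k),\quad k=1,\dots,T,\qquad\alpha=\Bigl(\frac{\mu}{4M^\rho}\Bigr)^{1/(\rho-1)}. \tag{5}$$

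Here $\mathcal P(x)=x$ if $\|x\|_\rho\le2$, and $\mathcal P(x)=0$ otherwise. The vector $\widehat g_k$ is an estimate of $\nabla f(\widehat\theta_{k-1})$ with $G=\sigma+3M$. It uses at most

$$N_k=\lfloor(1-\gamma)\gamma^{T-k}n\rfloor,\qquad\gamma=(1-\alpha\mu/2)^{1/\rho},$$

calls. The number $T$ is the largest positive integer for which $N_1\ge1$, or zero if there is none. In total, at most $n$ calls are made.

## 4. ESTIMATION ACCURACY

**Theorem 1.** *Let $\rho\in(1,2]$ and $K=2$. For the problem of Section 2:*

(1) *for all $n,q,D\ge1$,*

$$\mathcal R_{2,D}(n,q)\asymp\min\Bigl\{1,\ \sqrt{\frac{L}{nD}}+\frac Ln\Bigr\}^{\rho-1},$$

*and, in particular, $\mathcal R_{2,1}(n,q)\asymp\min\{1,L/n\}^{(\rho-1)/2}$;*

(2) *if $D=1$ and $q\ge Cn^2$, the lower bound persists when the noises are independent and identically distributed, $|v_k|\le1$, and $\|\nabla_xF(\theta_*,w)\|_\rho\le\sigma$ for all $w$.*

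**Theorem 2.** *Let $K\ge3$ be fixed. For the problem of Section 2 and all $n,q,D\ge1$:*

(1) *if $1<\rho<2$, then $\mathcal R_{K,D}(n,q)\asymp\min\{1,L/n\}^{\rho-1}$;*

(2) *if $\rho=2$, then $c\min\{1,L/n\}\le\mathcal R_{K,D}(n,q)\le Cn^{-1}\log_2^2(2qn)$.*

*The upper bounds are attained with three levels and $D=1$.*

The proofs are in the Appendix.

**Remarks.** (1) The lower bounds hold for every encoding. The upper bounds use the additive encoding with $r=O(\log2qn)$, and with $1/\beta$ and $1/h$ polynomial in $qn$. Thus the noise common to the points of a call is arbitrary, but differences of the loss within a call must be resolved precisely.

(2) If the $n$ sample gradients were observed exactly, (5) with sample means would have error $O(n^{-(\rho-1)})$. This is the optimal order for estimating a mean under a $\rho$th moment condition [19]. In this sense, for $D=1$ and $n\ge L$, two levels give an effective sample size $\sqrt{n/L}$. For $\rho<2$, three levels give $n/L$.

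(3) For $\rho<2$, three levels with immediate readout are as accurate, in order, as two levels with runs of unlimited length. With two levels, the run length needed for this accuracy has order $n/L$. The product $nD$ also appears in depth-limited amplitude estimation [20], where the randomness is accessed coherently.

## 5. AN EXAMPLE

A scalar problem explains the role of the third level. Let $F(x,w)=x^2/2+wx$. Let $w=0$ with probability $1-p$ and $w=\omega a$ with probability $p$, where $a=p^{-1/\rho}$ and the sign $\omega=\pm1$ is unknown. Then $\theta_*=-\omega pa$, and a wrong sign costs at least $p^{\rho-1}$ in terms of $V$. Take $\theta=0$ and $\ell=1$.

Readout (R2) can detect the rare event $w\ne0$, but its distribution does not depend on $\omega$. Readout (R1) has mean $\omega p\sin ta$, but its variance is close to one, because it is a fair coin whenever $w=0$. It therefore needs about $p^{-2}$ runs to find the sign.

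With three levels and $ta=2\pi/3$, the values $w=-a,0,a$ produce three orthogonal states (2). Readout (R3) detects the event and its sign together, so about $p^{-1}$ runs suffice. Setting $p=n^{-1/2}$ and $p=n^{-1}$ gives the exponents of Theorems 1 and 2. The lower bound of Theorem 1 shows that entanglement and adaptivity do not remove the two-level obstruction when $D=1$.

## 6. QUANTUM COMPUTER WITH BITWISE ADDITION

The state considered in [7] is obtained by one bitwise call on a zero value register:

$$2^{-q/2}\sum_{\Delta\in\Lambda^q}|\Delta\rangle\,\bigl|[y_k(\theta+\beta\Delta)]\bigr\rangle,\qquad\Lambda=\{-\tfrac12,\tfrac12\}. \tag{6}$$

This state already gives the optimal exponent. Take $r=2$ and $h=\beta/t$. Shift the center $\theta$ by $\beta u$, where $u$ is drawn uniformly from $\{1,\dots,B\}^q$ and $B$ is large. Measure the value register in the basis $\frac12\sum_{a=0}^3\mathrm i^{-\chi a}|a\rangle$, $\chi=0,1,2,3$. Then apply (R1) and multiply its outcomes by $2\sin(\pi\chi/2)$.

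**Theorem 3.** *Let $\rho\in(1,2]$ and let the assumptions of Section 2 hold. There is a $(2,1)$-algorithm that uses at most $n$ states (6), read as just described, and satisfies*

$$\mathrm E\{V(\widehat\theta)\}\le C\Bigl(\frac{L\log_2(2qn)}n\Bigr)^{(\rho-1)/2}.$$

The proof is in the Appendix. By Theorem 1, for $n\ge L$ no readout improves this guarantee by more than a factor $C(\log_22qn)^{(\rho-1)/2}$.

## 7. CONCLUSIONS

The choice of test perturbation affects the convergence exponent on a quantum computer. In the model studied, with a readout after every call, the values $\pm1$ give half the exponent available with exact sample gradients. Adding the value $0$ restores the full exponent.

Two logarithmic gaps remain: for $K\ge3$ at $\rho=2$, and for the particular state (6). The lower bounds concern grids parallel to the coordinate axes with a common step, as in [7]. We do not claim them for rotated grids, and we do not claim the upper bounds of Theorem 2 for the bitwise encoding.

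## APPENDIX

We use the von Bahr–Esseen inequality [21]: $\mathrm E|\sum X_k|^\rho\le2\sum\mathrm E|X_k|^\rho$ for independent centered $X_k$ and $1\le\rho\le2$. For independent variables that are not centered, it implies

$$\mathrm E\Bigl|\sum(X_k-\mathrm EX_k)\Bigr|^\rho\le8\sum\mathrm E|X_k|^\rho. \tag{7}$$

**Lemma 1.** *Let $\|z\|_{\mathrm E}\le G$. For suitable $r$ and $\beta$, the following bounds hold conditionally on any preceding runs.*

| Estimate | Number of runs | Bound on $\Vert\widehat z-\mathrm Ez\Vert_{\mathrm E}$ |
|---|---|---|
| (3) | $2Lm$ | $CGm^{-\kappa/2}$ |
| (4), $\rho<2$ | at most $4Lm$ | $CGm^{-\kappa}$ |
| (4), $\rho=2$ | $(L+k_0)m$ | $CG\sqrt{(L+k_0)/m}$ |

**Proof.** *Reduction to (2).* A call multiplies $|\Delta\rangle$ by $e^{2\pi\mathrm i[y]/2^r}$. Modulo $2\pi$, this phase differs from $ty/(\ell\beta)$ by at most $2\pi2^{-r}$.

The entry $(d,d')$ of the density matrix of digit $i$ is $|\Lambda|^{-1}$ times an average over the other digits. The averaged quantity is $e^{\mathrm i\phi}$, where $\phi$ is the phase difference between the points with $i$th digits $d$ and $d'$. The noises cancel in this difference, and (A.2) gives, modulo $2\pi$,

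$$|\phi-\tau(d-d')|\le2\pi\ell2^{-r}+2tMq\beta .$$

Let $N$ be the number of runs. Choose $r$ and $\beta\le1$ so that the right side is at most $1/(3qN^2)$. The joint distribution of the $N$ outcomes of digit $i$ is then within $1/(qN)$, in total variation, of that for independent states (2).

The error in each coordinate is at most $2G$. Replacing the true states by (2) therefore changes $\mathrm E\|\widehat z-\mathrm Ez\|_\rho^\rho$ by at most $4G^\rho/N$, which is absorbed in all three bounds. We may also ignore truncation, since it does not increase the error.

Rescale to $G=1$. Fix a coordinate and write $Z=z^{(i)}$ and $s=s_i=\max\{\mathrm E|Z|^\rho,1/q\}$. Then $1/q\le s\le1$ and $\sum_is_i\le2$. Put

$$S(t)=t^{-1}\mathrm E\sin tZ,\qquad Q(t)=\mathrm E\sin^2(tZ/2).$$

Since $|\sin\tau-\tau|\le2|\tau|^\rho$ and $\min\{1,\tau^2\}\le|\tau|^\rho$, we have

$$|S(t)-\mathrm EZ|\le2t^{\rho-1}s,\qquad Q(t)\le t^\rho s. \tag{8}$$

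Moreover,

$$S(t)-S(2t)=t^{-1}\mathrm E\{\sin tZ\,(1-\cos tZ)\},\qquad|S(t)-S(2t)|\le2Q(t)/t. \tag{9}$$

*Estimate (3).* Put $p=m^{-1/2}$. Let $j_*$ be the largest integer with $2^{j_*\rho}s\le1$, so that $0\le j_*<L$. Then

$$t_{j_*}^\rho s\le p,\qquad e_*:=p/t_{j_*}\le2s^{1/\rho}p^\kappa. \tag{10}$$

For $k\ge1$, the event $\hat\jmath=j_*-k$ requires at least $a=\lfloor2\sqrt m\rfloor+1\ge3$ successes in $m$ trials. By (8), each has probability at most $2^{-k}p$. Hence

$$\mathrm P\{\hat\jmath=j_*-k\}\le(em2^{-k}p/a)^a\le(e2^{-k-1})^3\le3\cdot8^{-k}.$$

The index $\hat\jmath$ is independent of the $\widehat S_j$, and $\operatorname{Var}\widehat S_j\le4^{j_*-j}e_*^2$. Consequently,

$$\mathrm E\bigl(\widehat S_{\hat\jmath}-S(t_{\hat\jmath})\bigr)^2\le e_*^2\Bigl(1+3\sum_{k\ge1}2^{-k}\Bigr)=4e_*^2.$$

For $j<\hat\jmath$, we have $Q(t_j)\le2p+|\widehat Q_j-Q(t_j)|$. Thus (8)–(10) give

$$|S(t_{\hat\jmath})-\mathrm EZ|\le2e_*+\sum_{j_*\le j<L}\frac2{t_j}\bigl(2p+|\widehat Q_j-Q(t_j)|\bigr).$$

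The standard deviation of $\widehat Q_j$ is at most $p/2$, so the right side has mean-square norm at most $12e_*$. Therefore

$$\mathrm E|\widehat z^{(i)}-\mathrm EZ|^\rho\le(14e_*)^\rho\le Cs_ip^{\rho-1}.$$

Summation over $i$ proves the first bound.

*Estimate (4).* By (R3) and (9), its expectation is $S(t_0)-S(t_{L+k_0})$. Its bias is at most

$$2t_0^{\rho-1}s+t_{L+k_0}^{-1}\le3s^{1/\rho}m^{-\kappa}.$$

Let $\rho<2$. Summing two geometric series gives $\sum_jt_j^{-\rho}\min\{1,t_j^2Z^2\}\le C|Z|^\rho$. By (7), the centered sum of the terms with $j<L$ has $\rho$th absolute moment at most $Csm^{1-\rho}$. Since $t_{L-1}\ge(sm)^{-1/\rho}$, the remaining terms have total variance at most

$$\frac{Cs}m\sum_{k\ge1}k^2t_{L-1+k}^{\rho-2}\le Cs^{2/\rho}m^{-2\kappa}.$$

Thus $\mathrm E|\widehat z^{(i)}-\mathrm EZ|^\rho\le Cs_im^{1-\rho}$. The number of runs is at most $Lm+2m+k_0\le4Lm$.

For $\rho=2$, each of the $L+k_0$ independent terms has variance at most $Cs/m$. Summation over $i$ completes the proof. ∎

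The next construction adapts the doubling scheme of robust phase estimation [22] and the majority selection rule of Nemirovsky and Yudin (see [23]).

**Lemma 2.** *Let $\|\theta\|_\rho\le2$ and $\|\nabla_xF(\theta,w)\|_{\mathrm E}\le G$. With at most $N$ calls, a $(2,D)$-algorithm can produce $\widehat g$ such that*

$$\|\widehat g-\nabla f(\theta)\|_{\mathrm E}\le CG\bigl(\sqrt{L/(ND)}+L/N\bigr)^\kappa .$$

**Proof.** Rescale to $G=1$. Put $g=\nabla f(\theta)=\mathrm E\nabla_xF(\theta,w)$ and $R_k=2^{-k\kappa}$. All distances are in $l_\rho$.

If $\ell=2^k$ and $\|b-g\|_\rho\le2R_k$, then $\|z\|_{\mathrm E}\le10R_k$ by (7). Use (3) with this moment bound and with $m$ equal to a constant $m_0$. By Lemma 1 and Markov's inequality, we can choose $m_0$ so that $b+\widehat z$ is within $R_k/3$ of $g$ with probability at least $0.99$.

Put $N'=N/(10m_0L)$. If $N'<1$, output zero. Otherwise, let $2^H$ be the largest power of two not exceeding $\min\{D,N'\}$, and put $m=\lfloor N'/2^H\rfloor$.

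Start with $b_{-1}=0$. At stage $k=0,\dots,H$, compute $u_k=m+H-k$ candidates $b+\widehat z$ as above, with $b=b_{k-1}$. Choose as $b_k$ a candidate that is within $3R_k$ of $b_{k-1}$ and within $2R_k/3$ of more than half the candidates. If there is none, put $b_k=b_{k-1}$.

Call stage $k$ successful if $\|b_k-g\|_\rho\le R_k$. Suppose that the earlier stages were successful, so that $\|b_{k-1}-g\|_\rho\le2R_k$. If more than half the candidates are within $R_k/3$ of $g$, each of these is eligible, and every eligible candidate is within $R_k$ of $g$. Hence the first failure occurs at stage $k$ with probability at most $2^{u_k}100^{-u_k/2}=5^{-u_k}$.

Finally, use (3) with parameter $m$, $\ell=2^H$, $b=b_H$, and moment bound $10R_H$. Replace $\widehat z$ by zero if $\|\widehat z\|_\rho>2R_H$, and output $b_H+\widehat z$. The total number of calls is at most $10m_0Lm2^H\le N$.

If all stages succeed, the replacement does not increase the error. If the first failure is at stage $k$, the restrictions on the increments keep the final error below $CR_k$. Since $R_k^\rho\le2^{H-k}R_H^\rho$,

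$$\mathrm E\|\widehat g-g\|_\rho^\rho\le CR_H^\rho\Bigl(m^{-(\rho-1)/2}+5^{-m}\sum_{j\ge0}(2/5)^j\Bigr)\le C(4^Hm)^{-(\rho-1)/2}.$$

It remains to note that $4^Hm\ge\frac14N'\min\{D,N'\}$. ∎

**Lemma 3.** *Let $\varepsilon(1)\ge1$ and let $\sqrt N\varepsilon(N)$ be nondecreasing. Suppose that the gradient estimate with at most $N$ calls satisfies $\|\widehat g-\nabla f(\theta)\|_{\mathrm E}\le CG\varepsilon(N)$, conditionally on the past, whenever $\|\theta\|_\rho\le2$ and $\|\nabla_xF(\theta,w)\|_{\mathrm E}\le G$. Then (5) gives $\mathrm E\{V(\widehat\theta_T)\}\le C\varepsilon(n)^\rho$.*

**Proof.** Condition (A.2) also holds in $l_\rho$. Indeed, after mollification the Hessian is symmetric, so its operator norms in $l_\rho$ and $l_{\rho'}$ coincide, and we may pass to the limit. Hence $\|\nabla f(x)\|_\rho^\rho\le M^\rho V(x)$, and $G=\sigma+3M$ is a valid moment bound for $\|\theta\|_\rho\le2$.

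The inequality $|a+b|^\rho\le|a|^\rho+\rho|a|^{\rho-1}\operatorname{sgn}(a)b+2|b|^\rho$ and (A.1) imply

$$V(x-\alpha\nabla f(x))\le(1-\alpha\mu+2\alpha^\rho M^\rho)V(x)=\gamma^\rho V(x).$$

Here $0<\gamma<1$, because $\mu\le2M$ gives $\alpha\mu\le1$. The map $\mathcal P$ does not increase $V$, since $\|\theta_*\|_\rho\le1$. Minkowski's inequality now yields

$$\|\widehat\theta_T-\theta_*\|_{\mathrm E}\le\gamma^T+C\sum_{k=1}^T\gamma^{T-k}\varepsilon(N_k)\le\frac Cn+C\varepsilon(n)\sum_{j\ge0}\gamma^{j/2}\le C\varepsilon(n).\qquad∎$$

**Proof of the upper bounds in Theorems 1 and 2.** For Theorem 1, combine Lemmas 2 and 3. For Theorem 2, use (4) with $\ell=1$, $b=0$, and the largest affordable $m$, or use the zero estimate if $m=1$ is not affordable. By Lemma 1, Lemma 3 applies with $\varepsilon(N)=(L/N)^\kappa$ for $\rho<2$ and $\varepsilon(N)=N^{-1/2}\log_2(2qN)$ for $\rho=2$. The output $\widehat\theta=0$ always gives $V\le1$. ∎

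**The family for the lower bounds.** Put $J=\max\{1,\lfloor\log_{16}q\rfloor\}\asymp L$. Choose disjoint groups of coordinates $I_1,\dots,I_J$ of sizes $q_j=4^{j-1}\lceil\sqrt q\rceil$. Their total size is at most $q$. For $0<p\le1/4$, put

$$a_j=c_0(Jq_jp)^{-1/\rho},\qquad c_0=\min\{1,M/2,\sigma/4\}.$$

Note that $a_j\ge2a_{j+1}$. For a vector of signs $\omega$, define

$$F(x,w)=\frac M2\|x\|_2^2-\langle w,x\rangle,\qquad w^{(i)}=\omega_ia_jB_iU_i\quad(i\in I_j).$$

The $B_i$ are Bernoulli with mean $p$, the $U_i$ are uniform on $[0,1]$, and all are independent. The other coordinates of $w$ vanish.

We have $\theta_*=\mathrm Ew/M$, $\langle\nabla V,\nabla f\rangle=\rho MV$, and $\|w\|_{\mathrm E}\le c_0$. Hence (A.1)–(A.3) hold, and

$$\operatorname{sgn}\theta_*^{(i)}=\omega_i,\qquad|\theta_*^{(i)}|^\rho=\Bigl(\frac{c_0}{2M}\Bigr)^\rho\frac{p^{\rho-1}}{Jq_j}\quad(i\in I_j). \tag{11}$$

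Let the noises be independent of each other and of the $w_k$, with density $\psi^2$. Here $\psi(v)=A^{-1/2}\cos(\pi v/(2A))$ on $[-A,A]$ and $\psi=0$ elsewhere. Put $\zeta_j=10\sqrt p\,a_j/A$.

Let $\omega^i$ be $\omega$ with the $i$th sign reversed. Write $d_{\rm TV}$ for total variation and $d_{\rm H}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Recall that $d_{\rm TV}\le d_{\rm H}$, and that $d_{\rm TV}$ and $d_{\rm H}^2$ are jointly convex.

The proof of the following lemma compares purifications, a device used in noisy quantum metrology [24].

**Lemma 4.** *Fix $\omega$ and the grid, encoding, and input state of one call. There are numbers $Y_j\ge0$ with $\sum_jY_j\le16K^2$ and the following property. For every $i\in I_j$ and every measurement of the output, the outcome distributions under $\omega$ and $\omega^i$ satisfy*

$$d_{\rm TV}\le pY_j+\zeta_j .$$

*If $K=2$, they also satisfy $d_{\rm H}\le p\sqrt{Y_j}+\zeta_j$.*

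**Proof.** By adding an auxiliary register, we may assume that the input is pure. Let $\Psi_w(v)$ be the output of (1) for given $w$ and $v$. Let $u_w(\lambda)$ be the unitary Fourier transform of $v\mapsto\psi(v)\Psi_w(v)$. Then $\nu(\lambda)=\mathrm E_\omega\|u_w(\lambda)\|^2$ is a probability density that does not depend on $i$. Define

$$\eta(\tau)=\frac{1-\cos\tau}{|\tau|},\quad\eta(0)=0,\qquad Y_j=4\int\sum_{d\ne d'}\eta\bigl(a_j\lambda\beta(d-d')\bigr)\,\nu(\lambda)\,d\lambda,$$

where the sum is over ordered pairs in $\Lambda$. Since $\eta(\tau)\le\min\{|\tau|/2,2/|\tau|\}$ and $a_j\ge2a_{j+1}$, we have $\sum_j\eta(a_jt)\le4$ for all $t$. This bounds $\sum_jY_j$.

Fix $i\in I_j$. Write $g=w^{(i)}$, and let $w^0$ be $w$ with this coordinate replaced by zero. Let $\Pi_d$ be the projection onto $\Delta^{(i)}=d$, and put $x_d=\theta^{(i)}+\beta d$. The averaged output is $\mathrm E\int|\Phi\rangle\langle\Phi|\,dv$, where

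$$\Phi(w,v)=\psi(v)\sum_d\Pi_d\Psi_{w^0}(v-gx_d).$$

Replace $\Phi$ by

$$\widetilde\Phi(w,v)=\sum_d\psi(v-gx_d)\,\Pi_d\Psi_{w^0}(v-gx_d).$$

The summands are orthogonal, and $\|\Pi_d\Psi_{w^0}(v)\|$ depends on neither $v$ nor $w^0$. Thus both functions have unit norm in $L^2(\mathrm P_w\times dv)$. Since $\|\psi'\|_2=\pi/(2A)$ and $|x_d|\le3$,

$$\|\Phi-\widetilde\Phi\|\le\frac{3\pi}{2A}\sqrt{\mathrm Eg^2}\le\frac{\zeta_j}2.$$

For a measurement with positive operators $E_k$, the square root of the probability of outcome $k$ is $\|E_k^{1/2}\Phi\|$. Hence the replacement changes the outcome distribution by at most $\zeta_j/2$ in $d_{\rm H}$. The same holds with $-g$ in place of $g$, that is, under $\omega^i$. It remains to compare the two modified states.

Let $\varphi(t)=\mathrm Ee^{\mathrm itg}$. By Plancherel's identity, the first modified state is a mixture over $(w^0,\lambda)$ of the states

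$$\varrho=\sum_{d,d'}\varphi\bigl(\lambda\beta(d'-d)\bigr)\,\Pi_d|u\rangle\langle u|\Pi_{d'},\qquad u=\frac{u_{w^0}(\lambda)}{\|u_{w^0}(\lambda)\|},$$

with mixing measure $\|u_{w^0}(\lambda)\|^2\,\mathrm P(dw^0)\,d\lambda$. The second is the same mixture of the states $\varrho'$ obtained by conjugating $\varphi$. Since $g$ is independent of $w^0$ and vanishes with probability $1-p$, the marginal density of $\lambda$ is at most $2\nu$. Also, $|\operatorname{Im}\varphi(t)|=p\,\eta(a_jt)$.

Using $\|\Pi_du\|\,\|\Pi_{d'}u\|\le1/2$ for $d\ne d'$, we bound the trace norm:

$$\|\varrho-\varrho'\|_1\le p\sum_{d\ne d'}\eta\bigl(a_j\lambda\beta(d-d')\bigr).$$

Integration proves the first assertion.

Let $K=2$. If $\Lambda$ has one element, then $\varrho=\varrho'$. Otherwise, let $\Lambda=\{d,d'\}$, $t=\lambda\beta(d'-d)$, and $\vartheta=\arg\varphi(t)$. Since $\operatorname{Re}\varphi\ge1-2p\ge1/2$, we have $|\vartheta|\le2p\,\eta(a_jt)$. With only one off-diagonal coefficient, conjugation of $\varphi$ is a rotation:

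$$\varrho'=O\varrho O^*,\qquad O=e^{-\mathrm i\vartheta}\Pi_d+e^{\mathrm i\vartheta}\Pi_{d'}.$$

The operator $O$ moves a purification of $\varrho$ by at most $|\vartheta|$. As $\eta\le1$, the outcome distributions of $\varrho$ and $\varrho'$ satisfy $d_{\rm H}^2\le4p^2\eta(a_jt)$. Integration against $2\nu$ gives $d_{\rm H}^2\le p^2Y_j$ for the mixtures. ∎

**Proof of the lower bounds in Theorems 1 and 2.** We bound the risk averaged over $\omega$, so the random numbers of the algorithm may be fixed. Let $P_\omega$ be the distribution of all outcomes. Write

$$\operatorname{Av}_iX_i=\frac1J\sum_j\frac1{q_j}\sum_{i\in I_j}X_i .$$

It suffices to ensure that, for every $\omega$,

$$\operatorname{Av}_i\,d_{\rm TV}(P_\omega,P_{\omega^i})\le3/4. \tag{12}$$

Indeed, the probabilities of misjudging the $i$th sign under $\omega$ and $\omega^i$ sum to at least $1-d_{\rm TV}(P_\omega,P_{\omega^i})$. A wrong sign costs at least $|\theta_*^{(i)}|^\rho$. By (11), the average risk is then at least $cp^{\rho-1}$. This is Assouad's argument.

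Fix the past and consider one run. Interpolate between $\omega$ and $\omega^i$ by using $\omega$ in an initial segment of its calls and $\omega^i$ in the rest. Two consecutive interpolations differ in one call. Its input is generated under $\omega$ and does not depend on $i$, and everything after it is a measurement of its output. Lemma 4 therefore applies, and its bounds add over the calls of the run.

*Arbitrary $K$ and $D$.* Coupling the runs successively gives

$$\operatorname{Av}_i\,d_{\rm TV}(P_\omega,P_{\omega^i})\le n\bigl(16K^2p/J+\zeta_1\bigr).$$

Take $p=\min\{1,J/n\}/(64K^2)$, and take $A$ so large that $n\zeta_1\le1/4$. Then (12) holds, and

$$\mathcal R_{K,D}(n,q)\ge c\min\{1,L/n\}^{\rho-1}. \tag{13}$$

This completes the proof of Theorem 2.

*Two levels.* Let $X_i$ be the sum, over runs, of the squared distances $d_{\rm H}^2$ between the conditional outcome distributions under $\omega$ and $\omega^i$. Choose $A$ with $a_1^2\le pA^2$, so that $\sum_j\zeta_j^2\le200p^2$. A run has at most $D$ calls, so Lemma 4 and the Cauchy inequality give

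$$\operatorname{Av}_i\,\mathrm E_\omega X_i\le\frac{2nD}J\Bigl(64p^2+\sum_j\zeta_j^2\Bigr)\le\frac{528\,nDp^2}J. \tag{14}$$

We need a simple form of the known subadditivity of Hellinger distance (cf. [25]). For $0<\delta<1$,

$$d_{\rm TV}(P_\omega,P_{\omega^i})\le2\sqrt\delta+\mathrm E_\omega X_i/\delta. \tag{15}$$

To prove it, let $P'$ use the conditional distributions of $P_{\omega^i}$ as long as the partial sum defining $X_i$, including the current run, is at most $\delta$. Afterwards, let it use those of $P_\omega$. Along every path, the conditional squared distances between $P'$ and $P_\omega$ sum to at most $\delta$.

Backward induction on the affinity $1-d_{\rm H}^2/2$, using $(1-a)(1-b)\ge1-a-b$, gives $d_{\rm H}(P',P_\omega)\le\sqrt\delta$. Moreover,

$$d_{\rm TV}(P',P_{\omega^i})\le P'\{X_i>\delta\}\le\sqrt\delta+\mathrm E_\omega X_i/\delta,$$

and (15) follows.

Take $\delta=1/64$ and $p=c\min\{1,\sqrt{J/(nD)}\}$ with small $c$. By (14) and (15), the left side of (12) is at most $1/2$. Together with (13), this proves assertion (1) of Theorem 1.

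*Bounded noises and gradients.* Let $D=1$, so that $p\ge c/\sqrt n$. If $q\ge Cn^2$ with large $C$, then $a_1^\rho\le1/(p\sqrt q)\le p$. Hence $a_1^2\le p$, and we may take $A=1$.

Condition $w$ on the event that each group $I_j$ has at most $2pq_j$ nonzero coordinates. By the Chernoff bound, the complementary event has probability at most $\sum_je^{-pq_j/3}\le p/(8n)$, again for large $C$.

After conditioning, $\|w\|_\rho\le2c_0$. Thus $\|\theta_*\|_\rho\le1$ and $\|\nabla_xF(\theta_*,w)\|_\rho\le4c_0\le\sigma$. The numbers $|\theta_*^{(i)}|$ remain independent of $\omega$ and retain at least half their values. Each $P_\omega$ changes by at most $p/8\le1/32$ in total variation, so (12) still holds. This proves assertion (2). ∎

**Proof of Theorem 3.** Each result $\chi$ has probability $1/4$ and leaves the argument register with phases $\mathrm i^{\chi[y]}$. Let $y_\pm$ be the values at two grid points that differ only in digit $i$, and put $e=\lfloor y_+/h\rfloor-\lfloor y_-/h\rfloor$. The modified outcome $\xi\in\{0,\pm2\}$ of this digit has mean equal to the average, over the other digits, of

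$$\frac14\sum_{\chi=0}^32\sin\frac{\pi\chi}2\,\sin\frac{\pi\chi e}2=\sin\frac{\pi e}2 .$$

Fix $w$ and $v$, which are independent of the shift $u$. Put $\tau=t\,\partial_iF(\theta,w)$. For $0<\delta\le1$, choose $B\ge2/\delta$, and then choose $\beta\le1/(2B)$ with $2tMqB\beta\le\delta/2$. By (A.2), $|t\,\partial_iF-\tau|\le\delta/2$ on the convex hull of all shifted grids.

If $|\tau|\le1/2$, then $|y_+-y_-|\le h$. Hence $|e|\le1$ and $\sin(\pi e/2)=e$. The average of $e$ over $u^{(i)}$ telescopes, and it differs from $\tau$ by at most $1/B+\delta/2\le\delta$. If $|\tau|>1/2$, the mean of $\xi$ differs from $\tau$ by at most $1+|\tau|\le6|\tau|^\rho$.

Rescale to $G=1$, and use $Z$, $s$, and $j_*$ from Lemma 1 with $\ell=1$ and $b=0$. Conditionally on the past,

$$|\mathrm E\xi-t\,\mathrm EZ|\le6t^\rho s+\delta. \tag{16}$$

Given $N\ge L$ calls, put

$$m=\lfloor N/L\rfloor,\qquad p=\sqrt{8m^{-1}\ln(2qLN)},\qquad\delta=\min\{1,p\}.$$

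Make $m$ runs at each frequency $t_j=2^jp^{1/\rho}$, $0\le j<L$. By the Azuma–Hoeffding inequality, all $L$ sample means $\bar\xi_j$ of digit $i$ are within $p$ of their averaged conditional means, except with probability at most $1/(qN)$.

Relations (10) hold with the present $p$. Outside the exceptional event, (16) shows that the intervals $[(\bar\xi_j-8p)/t_j,\ (\bar\xi_j+8p)/t_j]$ contain $\mathrm EZ$ for all $j\le j_*$.

Following Lepski's principle [17], intersect $[-1,1]$ successively with these intervals for $j=0,1,\dots,L-1$. Output a point of the last nonempty intersection. Outside the exceptional event, its error is at most $16p/t_{j_*}\le32s^{1/\rho}p^\kappa$. In all cases, the error is at most 2. Summing over coordinates gives

$$\mathrm E\|\widehat z-\mathrm Ez\|_\rho^\rho\le Cp^{\rho-1}+4/N .$$

For $N<L$, use the zero estimate. Lemma 3 with $\varepsilon(N)=\bigl(L\log_2(2qN)/N\bigr)^{\kappa/2}$ completes the proof. ∎
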